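\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{A universal lower bound on the average\\ eigenvalue variance of covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
{\it Dallaporta bounded the variance of the bulk eigenvalues of $n\times n$ Wishart matrices by $C\log n/n^2$. We show that, on average over the spectrum, no other law of the samples gives a smaller order. The samples are independent and identically distributed, their number is between $n$ and a constant times $n$, and their second moment matrix has bounded norm and trace of order $n$. Their coordinates, real or complex, may be arbitrarily dependent. It follows that, for every law of the samples, the mean square $2$-Wasserstein distance to the Marchenko--Pastur distribution is at least $c\log n/n^2$. The average is needed: we construct isotropic samples which obey the Marchenko--Pastur theorem and for which all but $o(n)$ eigenvalues have variance smaller than any power of $1/n$.}

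\bigskip\bigskip

The eigenvalues of a large sample covariance matrix fluctuate far less than independent points would. For Gaussian samples this rigidity is well understood, and much work has gone into proving it for other laws. The present paper deals with the opposite question. If the law of the samples may be chosen freely, for instance as the uniform law on a tight frame, a spherical design or a code, can the spectrum be made more rigid than in the Gaussian case?

Let $\xi$ be a random vector in $\CC^n$ (real vectors are a special case), let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$ with $m\geqslant n$, and set
\[
S_{m,n}=\frac1n\sum_{i=1}^m\xi_i\xi_i^*.
\]
Write $\lambda_1\leqslant\dots\leqslant\lambda_n$ for the eigenvalues of $S_{m,n}$ and $L_{m,n}=\frac1n\sum_j\delta_{\lambda_j}$ for its spectral measure. For $\rho\geqslant1$, the Marchenko--Pastur distribution $\mu_\rho$ has density
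\[
\frac1{2\pi u}\sqrt{(\lambda_+-u)(u-\lambda_-)}\quad\text{on }[\lambda_-,\lambda_+],
\qquad \lambda_\pm=(1\pm\sqrt\rho)^2 .
\]
It is the limit of $L_{m,n}$ when $m/n\to\rho$ and the coordinates of $\xi$ are independent copies of a centered variable of variance one (see \cite{BS}).

Dallaporta \cite{Da} considered independent entries with exponential decay whose first four moments are Gaussian, in the range $1<A_1\leqslant m/n\leqslant A_2$. She proved that $\Var(\lambda_j)\leqslant C\log n/n^2$ in the bulk, with companion bounds for the largest eigenvalue and for intermediate eigenvalues on the right side. Granting the analogous intermediate bound on the left side, she deduced
\begin{equation}\label{eq:Da}
\frac1n\sum_{j=1}^n\Var(\lambda_j)\leqslant\E\big[W_2^2(L_{m,n},\mu_{m/n})\big]\leqslant C\,\frac{\log n}{n^2},
\end{equation}
where $W_2$ is the quadratic Wasserstein distance. See also \cite[Theorem 7]{MM}.

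The known lower bounds of this order come from central limit theorems. For individual eigenvalues, these are due to Su \cite{Su} for complex Wishart matrices, and they extend to independent entries with four matching moments by the work of Tao and Vu \cite{TV}. For Wigner and Wigner-type matrices no matching is needed \cite{LS,LLS}. Mesoscopic linear statistics of covariance matrices built from independent entries are treated in \cite{LSX}. With dependent coordinates, there are central limit theorems for global statistics under restrictions on the dependence \cite{FLS}. Local laws and edge universality were recently obtained under concentration hypotheses on quadratic forms \cite{CL,QF}. Each of these results describes a class of laws which behave like the Gaussian one, and none excludes a better law outside that class. Our main result does so.

\begin{thm}[on average over the spectrum]\label{thm:main}
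For every $A\geqslant1$ there exist $c>0$ and $n_0$, depending only on $A$, with the following property. Let $n\geqslant n_0$ and $n\leqslant m\leqslant An$, and let $\xi$ be any random vector in $\CC^n$ such that $\|\E[\xi\xi^*]\|\leqslant A$ and $\E|\xi|^2\geqslant n/A$. Then
\[
\frac1n\sum_{j=1}^n\Var(\lambda_j)\geqslant c\,\frac{\log n}{n^2}.
\]
\end{thm}

The theorem covers every isotropic vector, that is, every $\xi$ with $\E[\xi\xi^*]=I$. The law may depend on $m$ and $n$, no moment beyond the second is required, and $L_{m,n}$ need not converge.

Suppose that an ensemble as in Theorem \ref{thm:main} also satisfies upper bounds of the type proved in \cite{Da}, namely $\Var(\lambda_j)\leqslant Cn^{-4/3}\min(j,n+1-j)^{-2/3}\log n$ for all $j$. The $\varepsilon n$ indices closest to each edge then contribute $O(\varepsilon^{1/3}\log n/n^2)$ to the average. Hence a positive proportion of the bulk eigenvalues have variance of exact order $\log n/n^2$. Without such upper bounds, a typical eigenvalue may be almost deterministic.

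\begin{thm}[for individual eigenvalues]\label{thm:example}
Let $m=m(n)\geqslant n$ with $m/n\to\rho\in[1,\infty)$. There exist centered isotropic vectors $\xi\in\R^n$ with $|\xi|^2=n$ such that $L_{m,n}$ converges weakly to $\mu_\rho$ almost surely and such that, for every $\varepsilon>0$, all but $o(n)$ indices $j$ satisfy
\[
\Var(\lambda_j)\leqslant\exp(-n^{1-\varepsilon}).
\]
\end{thm}

For the Wasserstein distance, the assumptions on $\xi$ can be dropped altogether. Thus the rate in \eqref{eq:Da} cannot be improved by changing the law of the samples.

\begin{cor}\label{cor:W2}
For every $A\geqslant1$ there exist $c>0$ and $n_0$, depending only on $A$, such that for $n\geqslant n_0$, $n\leqslant m\leqslant An$ and every random vector $\xi$ in $\CC^n$,
\[
\E\big[W_2^2(L_{m,n},\mu_{m/n})\big]\geqslant c\,\frac{\log n}{n^2}.
\]
The same holds with $\mu_{m/n}$ replaced by any deterministic probability measure on $[0,4A]$ with mean at least $1/A$.
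\end{cor}

Theorem \ref{thm:main} resembles Roth's theorem on irregularities of distribution \cite{Ro}, in that each of about $\log n$ scales is forced to contribute to a mean square. The proof has two parts. We first show that small variances imply a weak regularity of the law of $\xi$. This step is a quantitative relative of Yaskov's observation \cite{Ya} that the Marchenko--Pastur limit forces quadratic forms in the resolvent to concentrate. We then bound the variance of a log-determinant from below by $\sum_k\frac1k\Tr K^k$, up to constants, for a kernel $K$ on the sample space which is nearly Markov. The link between spectral fluctuations and return probabilities goes back to Altshuler and Shklovskii \cite{AS}, and was proved for band matrices by Erd\H os and Knowles \cite{EK}. Here $K$ need not be symmetric or mixing, and its return probabilities are estimated by the classical Fej\'er kernel argument for power sums (see \cite{Mo}). Only scales above a small negative power of $n$ are used, so the proof does not give the best constant $c$.

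Section \ref{sec:small} draws the consequences of small variances. Section \ref{sec:logdet} contains the lower bound for the log-determinant and concludes the proof of Theorem \ref{thm:main}. Theorem \ref{thm:example} is proved in Section \ref{sec:example} and Corollary \ref{cor:W2} in Section \ref{sec:W2}.

The letters $C$ and $c$ stand for positive constants which depend only on $A$ and may differ at each occurrence, and $n$ is always large in terms of $A$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_\tr$. For complex $Z$, $\Var Z=\E|Z-\E Z|^2$.

\section{Covariance matrices with small eigenvalue variances}\label{sec:small}

In this section and the next, the hypotheses of Theorem \ref{thm:main} are in force. Set $x_i=\xi_i/\sqrt n$, let $x,y$ be two further independent copies of $x_1$, and write
\[
S=\sum_{i=1}^mx_ix_i^*,\qquad\Sigma=\E S=m\,\E[xx^*],\qquad V=\sum_{j=1}^n\Var(\lambda_j),\qquad\ell=\log m.
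\]
We have to show that $V\geqslant c\ell/m$, so we may assume that $V\leqslant\ell/m$.

We use three standard facts about a square integrable function $Z$ of $m$ independent variables (see \cite{BLM,ES}). The Efron--Stein inequality states that $\Var Z\leqslant\sum_i\E|Z-Z_i|^2$ whenever $Z_i$ does not depend on the $i$-th variable. The bounded differences inequality states that $\P(|Z-\E Z|\geqslant u)\leqslant2e^{-2u^2/(mh^2)}$ if $Z$ is real and changes by at most $h$ when one variable is changed. Lastly, let $\E_i$ denote integration in the $i$-th variable and let $Q_i=1-\E_i$. The Hoeffding components $Z_I=\prod_{i\in I}Q_i\prod_{i\notin I}\E_i\,Z$ are orthogonal. Hence, for a symmetric function $Z$ of $x_1,\dots,x_m$, the numbers $\nu_k=\sum_{|I|=k}\E|Z_I|^2$ satisfy
\begin{equation}\label{eq:hoeffding}
\begin{gathered}
\Var Z=\sum_{k\geqslant1}\nu_k,\qquad m\,\E|Q_1Z|^2=\sum_kk\nu_k,\\
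m(m-1)\,\E|Q_1Q_2Z|^2=\sum_kk(k-1)\nu_k.
\end{gathered}
\end{equation}

\subsection{Truncation and fourth moments}

For a Lipschitz function $f$ on $[0,\infty)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lip}
\Var\Tr f(S)\leqslant nV\|f\|_{\mathrm{Lip}}^2.
\end{equation}
In particular $m\Var(|x|^2)=\Var\Tr S\leqslant\ell$. Since $\E|x|^2\leqslant C$, it follows that $\P(|x|^2>\ell)\leqslant4/(m\ell)$ and $\E[|x|^2;\,|x|^2>\ell]\leqslant4/m$. The event that $|x_i|^2\leqslant\ell$ for all $i$ thus has probability at least $\frac12$. Conditioning on it leaves the samples independent and identically distributed, and at most doubles $V$. It is therefore enough to prove $V\geqslant c\ell/m$ under the assumptions
\begin{equation}\label{eq:H}
|x|^2\leqslant\ell,\qquad\|\Sigma\|\leqslant C,\qquad\Tr\Sigma\geqslant cm,\qquad V\leqslant2\ell/m,
\end{equation}
which we make until the end of Section \ref{sec:logdet}.

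By \eqref{eq:lip} again, $\E|x|^4\leqslant C$. For a deterministic vector $v$ and matrix $B$,
\begin{equation}\label{eq:second}
\E|v^*x|^2\leqslant\frac Cm|v|^2,\qquad\E|x^*Bx|\leqslant\frac Cm\|B\|_\tr.
\end{equation}
The second bound follows from the first by the singular value decomposition. The matrix Chernoff inequality \cite[Theorem 1.1]{Tr}, for independent positive semidefinite summands of norm at most $\ell$, gives $\P(\|S\|\geqslant u)\leqslant n(e\|\Sigma\|/u)^{u/\ell}$ for $u\geqslant\|\Sigma\|$. Thus
\begin{equation}\label{eq:norm}
\P(\|S\|>\ell^2)\leqslant m^{-10},\qquad\text{while always }\Tr S\leqslant m\ell.
\end{equation}

\begin{lem}\label{lem:fourth}
For every deterministic matrix $B$, $\ \E|x^*By|^4\leqslant C\ell^5\|B\|^4m^{-2}$.
\end{lem}

\begin{proof}
Let $Z=\Tr S^2=\sum_{i,j}|x_i^*x_j|^2$. By \eqref{eq:lip} with $f(u)=\min(u,\ell^2)^2$ and by \eqref{eq:norm}, $\Var Z\leqslant C\ell^5$. Here $\nu_k=0$ for $k>2$ and $Q_1Q_2Z=2Q_1Q_2|x_1^*x_2|^2$. So \eqref{eq:hoeffding} bounds the second moment of $Q_1Q_2|x_1^*x_2|^2$ by $C\ell^5/m^2$. By \eqref{eq:second}, this variable differs from $|x_1^*x_2|^2$ by at most $C\ell/m$, which settles the case $B=I$. In general, with $\Theta=\E[xx^*\otimes xx^*]$,
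\[
\E|x^*By|^4=\Tr\big[\Theta(B\otimes B)\Theta(B\otimes B)^*\big]\leqslant\|B\|^4\|\Theta\|_\HS^2=\|B\|^4\,\E|x^*y|^4.\qedhere
\]
\end{proof}

\subsection{The resolvent}

The measure $\frac1m\E\sum_j\delta_{\lambda_j}$ has mass at most $1$, first moment at least $c$, and second moment at most $\E|x|^4+\frac1m\Tr\Sigma^2\leqslant C$. So there is $\alpha\in(0,\frac14)$, depending only on $A$, such that it gives mass at least $c$ to $[4\alpha,\frac1{4\alpha}]$. Set
\[
J=\big[2\alpha,\tfrac1{2\alpha}\big],\qquad J'=\big[\alpha,\tfrac1\alpha\big],\qquad\eta=m^{-\delta},\qquad z=E+i\eta\quad\text{with }E\in J'.
\]
We write $u\prec v$, or $u=O_\prec(v)$, if $|u|\leqslant\eta^{-q}v$ for large $m$, where $q\geqslant1$ is a numerical constant that does not depend on $\delta$. Constants and powers of $\ell$ are $\prec1$. Finitely many exponents $q$ occur below, and we fix $\delta>0$ so that $q\delta\leqslant\frac1{100}$ for all of them. All estimates, including those written $o(1)$, are uniform in the law of $x$ and in the other parameters.

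By a \emph{resolvent} we mean a matrix $R=(S_0-z)^{-1}$ with $S_0$ positive semidefinite. For any vector $v$ we have $\im(z\,v^*Rv)\geqslant0$, and
\begin{equation}\label{eq:SM}
\|R\|\leqslant\frac1\eta,\qquad|1+v^*Rv|\geqslant\frac\eta{|z|},\qquad(S_0+vv^*-z)^{-1}=R-\frac{Rvv^*R}{1+v^*Rv}.
\end{equation}
In particular, removing one sample changes a resolvent by $O_\prec(1)$ in trace norm.

Our main object is the log-determinant
\[
F=F(z)=\sum_{j=1}^n\log(\lambda_j-z),
\]
with the principal branch. By \eqref{eq:lip}, $\Var F\prec1$. Let $D_iF=F-F|_{x_i=0}$. If $R$ is the resolvent of $\sum_{i>k}x_ix_i^*$ and $g=(x_i^*Rx_j)_{i,j\leqslant k}$, then
\begin{equation}\label{eq:diff}
D_1\cdots D_kF=\int_{[0,1]^k}\partial_{s_1}\cdots\partial_{s_k}\log\Delta(s)\,ds,\qquad\Delta(s)=\det\big(I+\diag(s)g\big).
\end{equation}
Adding the matrices $s_ix_ix_i^*$ one at a time shows that $|\Delta(s)|\geqslant(\eta/|z|)^k$.

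Define the deterministic quantities
\[
a=\frac1m\,\E\Tr\big[\Sigma(S-z)^{-1}\big],\qquad b=\frac1{1+a},\qquad M=(b\Sigma-z)^{-1}.
\]
Since $\im(za)\geqslant0$, we have $b\prec1$. Since $\im x^*(S-z)^{-1}x\geqslant\eta|x|^2(\|S\|+|z|)^{-2}$, \eqref{eq:norm} gives $\im a\geqslant\eta^2$. As $\im b=-|b|^2\im a$, the matrix $M$ satisfies $\|M\|\leqslant1/\eta$. It is normal, commutes with $\Sigma$, and
\begin{equation}\label{eq:ward}
\frac{M-M^*}{2i}=\eta MM^*+|b|^2(\im a)\,M\Sigma M^*.
\end{equation}

\begin{lem}\label{lem:res}
Let $G$ be the resolvent built from at least $m-5$ of the samples $x_1,\dots,x_m$. For every deterministic matrix $B$,
\begin{gather}
\E|x^*Gx-a|^2\prec m^{-1},\label{eq:quad}\\
\|\E G-M\|_\tr\prec m^{1/2},\qquad\E|x^*B(G-M)x|\prec\|B\|m^{-1/2}.\label{eq:equiv}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{eq:second} and \eqref{eq:SM}, adding or removing a sample does not affect these bounds. For $k=2$ the integrand in \eqref{eq:diff} is $-g_{12}g_{21}/\Delta^2$. Lemma \ref{lem:fourth} therefore gives
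\[
\E|Q_1Q_2F|^2=\E|Q_1Q_2D_1D_2F|^2\leqslant\E|D_1D_2F|^2\prec m^{-2}.
\]
Since $k\leqslant1+k(k-1)$ and $\Var F\prec1$, \eqref{eq:hoeffding} yields $\E|Q_1D_1F|^2=\E|Q_1F|^2\prec m^{-1}$. Let $G_l$ be the resolvent of $S-x_lx_l^*$. Then $e^{D_1F}=1+x_1^*G_1x_1\prec1$. Using $|e^u-e^v|\leqslant\max(|e^u|,|e^v|)|u-v|$, we obtain
\[
2\,\E\big|x^*G_1x-\tfrac1m\Tr(\Sigma G_1)\big|^2=\E|x^*G_1x-y^*G_1y|^2\prec m^{-1}.
\]
By the Efron--Stein inequality, $\Var(\frac1m\Tr(\Sigma G_1))\prec m^{-1}$. This proves \eqref{eq:quad}.

We continue with the usual leave-one-out computation \cite{BS}. Take $G=(S-z)^{-1}$ and $b_l=(1+x_l^*G_lx_l)^{-1}$. Then $x_l^*G=b_lx_l^*G_l$, and $\E|b_l-b|\prec m^{-1/2}$ by \eqref{eq:quad}. From $M-G=M(S-b\Sigma)G$,
\[
\Tr[B(M-G)]=\sum_{l=1}^m\Big(b_l\,x_l^*G_lBMx_l-\frac bm\Tr(\Sigma GBM)\Big).
\]
Each summand has expectation $\prec\|B\|m^{-1/2}$, and the first bound in \eqref{eq:equiv} follows by duality. With \eqref{eq:second}, it gives $\E|x^*B(\E G-M)x|\prec\|B\|m^{-1/2}$. Finally, by the Efron--Stein inequality for fixed $x$ and by Lemma \ref{lem:fourth},
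\[
\E|x^*B(G-\E G)x|^2\leqslant\sum_l\E\big|b_l\,(x^*BG_lx_l)(x_l^*G_lx)\big|^2\prec\|B\|^2m^{-1}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:bulk}
For $E\in J'$ we have $|b|\leqslant C$ and $|\E\Tr(S-z)^{-1}|\leqslant Cm$. There is a set $J_0\subset J$ of Lebesgue measure at least $c$ such that $\im a\geqslant c$ and $\|M\|\leqslant C$ for $E\in J_0$.
\end{lem}

\begin{proof}
By \eqref{eq:equiv}, $a=\frac1m\Tr(\Sigma M)+O_\prec(m^{-1/2})$. Take imaginary parts, use \eqref{eq:ward} and divide by $\im a\geqslant\eta^2$. This gives $\|b\Sigma M\|_\HS^2\leqslant2m$, whence $|1-b|=|ab|\leqslant\sqrt2+o(1)$. Let $\mathfrak s=\frac1m\E\Tr(S-z)^{-1}$. Since $\Tr[S(S-z)^{-1}]=\sum_l(1-b_l)$,
\[
z\mathfrak s=1-\frac nm-b+o(1),
\]
and so $|\mathfrak s|\leqslant C$. The choice of $\alpha$ ensures that $\int_J\im\mathfrak s\,dE\geqslant c$. Thus $\im\mathfrak s\geqslant c$ on a set $J_0\subset J$ of measure at least $c$. On $J_0$ the last display gives $-\im b\geqslant c$, and hence $\im a\geqslant c$. Moreover $|b\sigma-z|\geqslant\max(\alpha-C\sigma,c\sigma)$ for $\sigma\geqslant0$, so that $\|M\|\leqslant C$.
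\end{proof}

\subsection{From the log-determinant to the eigenvalues}

After integration in $E$, the factor $\eta^{-2}$ given by \eqref{eq:lip} disappears.

\begin{prop}\label{prop:upper}
Under \eqref{eq:H}, $\displaystyle\int_J\Var F(E+i\eta)\,dE\leqslant CmV+C$.
\end{prop}

\begin{proof}
Set $\gamma_j=\E\lambda_j$ and $d_j=\lambda_j-\gamma_j$, so that $\E|d|^2=V$. The variable $Z=\sum_j|d_j|$ has mean at most $\sqrt{2\ell}$ and never exceeds $2m\ell$. It changes by at most $2\ell$ when one sample is replaced, because adding $vv^*$ raises all the eigenvalues, by $|v|^2$ in total. By the bounded differences inequality and \eqref{eq:norm}, we have $Z\leqslant m^{2/3}$ and $\max_j|d_j|\leqslant2\ell^2$ with probability at least $1-2m^{-10}$. On this event $|d|^2\leqslant m^{3/4}$. Hence $\E|d|^4\prec m^{-1/4}$. Taylor's formula, whose remainder is at most $\eta^{-2}|d|^2$, now gives
\[
\Var F\leqslant2\,\E\Big|\sum_j\frac{d_j}{\gamma_j-z}\Big|^2+1.
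\]
For $E\in J$, the part of the sum where $\gamma_j\notin J'$ has squared modulus at most $n|d|^2/\alpha^2$. For the other part,
\[
\int_\R\Big|\sum_{\gamma_j\in J'}\frac{d_j}{\gamma_j-E-i\eta}\Big|^2dE=\sum_{\gamma_j,\gamma_k\in J'}\frac{4\pi\eta\,d_jd_k}{(\gamma_j-\gamma_k)^2+4\eta^2}\leqslant4\pi|d|^2\sup_{E\in J'}\sum_k\im\frac1{\gamma_k-z}.
\]
The last sum is at most $|\E\Tr(S-z)^{-1}|+\eta^{-2}\E Z\leqslant Cm$, by Lemma \ref{lem:bulk}.
\end{proof}

\section{Lower bounds for the log-determinant and the eigenvalues}\label{sec:logdet}

This section establishes the counterpart of Proposition \ref{prop:upper}.

\begin{prop}\label{prop:lower}
Under \eqref{eq:H}, $\Var F(E+i\eta)\geqslant c\log m$ for every $E\in J_0$.
\end{prop}

Fix $E\in J_0$. The proof keeps only Hoeffding components of order at least four. These are governed by products of resolvent entries along cycles of length four, which will be compared with closed paths of a Markov chain.

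\subsection{Resampling}

The estimates of Section \ref{sec:small} hold on average over $x$, so we set aside the samples for which they fail. Let
\[
\Omega=\big\{v\in\CC^n:\ |v|^2\leqslant\ell,\ \ |v^*Mv-a|\leqslant m^{-1/4},\ \ \E|v^*y|^4\leqslant\eta^{-2}m^{-2}\big\}.
\]
By Lemmas \ref{lem:fourth} and \ref{lem:res} and Markov's inequality, $p=\P(x\in\Omega)\geqslant1-\eta$. Let $\omega$ be the restriction to $\Omega$ of the law of $x$, a measure of mass $p$. In this section, integrals over vectors and the norms $\|\cdot\|_r$ of functions refer to $\omega$ or its powers. Kernels are identified with operators on $L^2(\omega)$.

\begin{lem}\label{lem:marginal}
For every unit vector $v\in\CC^n$, $\ \int|v^*y|^4\,d\omega(y)\prec m^{-4/3}$.
\end{lem}

\begin{proof}
Call the integral $\kappa$ and let $\varphi(y)=|v^*y|^2\,y^*v$. Then $\kappa=v^*\int\varphi(y)y\,d\omega(y)$ and $\|\varphi\|_{4/3}=\kappa^{3/4}$, while $\|\varphi\|_1\leqslant(C\kappa/m)^{1/2}$ by \eqref{eq:second}. By H\"older's inequality and the definition of $\Omega$,
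\[
\kappa^2\leqslant\iint|\varphi(x)\varphi(y)\,x^*y|\leqslant\|\varphi\|_1\|\varphi\|_{4/3}(\eta m)^{-1/2}\prec\kappa^{5/4}m^{-1}.\qedhere
\]
\end{proof}

Let $P_i$ be the conditional expectation that averages $x_i$ with respect to $\omega/p$ if $x_i\in\Omega$, and leaves $x_i$ unchanged otherwise. The $P_i$ are commuting orthogonal projections. Therefore
\[
\psi(t)=\E\Big[\overline F\,\prod_{i=1}^m\big(P_i+t(1-P_i)\big)F\Big]
\]
is a polynomial with nonnegative coefficients, with $\psi(1)=\E|F|^2$ and $\psi(0)\geqslant|\E F|^2$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\Var F\geqslant\frac16\int_0^1(1-t)^3\psi^{(4)}(t)\,dt.
\end{equation}

Fix $t\in[0,1]$. Independently for each $l>4$, define $x_l'$ as follows. If $x_l\in\Omega$, then with probability $1-t$ the vector $x_l'$ is drawn afresh from $\omega/p$. In all other cases $x_l'=x_l$. From now on, $G$ and $G'$ are the resolvents of $\sum_{l>4}x_lx_l^*$ and $\sum_{l>4}x_l'x_l'^*$. The pair $(G,G')$ is exchangeable, and Lemma \ref{lem:res} applies to both matrices.

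Let $u_G(x_1,\dots,x_4)$ be the integral \eqref{eq:diff} with $k=4$ and $R=G$, and let $Q=\prod_{i\leqslant4}(1-P_i)$. Then $QF=Qu_G$, and this function vanishes outside $\Omega^4$. Since $P_l+t(1-P_l)$ is the transition operator from $x_l$ to $x_l'$,
\begin{equation}\label{eq:psi4}
\psi^{(4)}(t)=m(m-1)(m-2)(m-3)\;\E\int Qu_G\,\overline{Qu_{G'}}\;d\omega^{\otimes4}.
\end{equation}

\subsection{Reduction to cycles of length four}

Introduce the random kernels
\[
T(x,y)=m|b|^2\,(x^*Gy)\,\overline{x^*G'y},\qquad\widetilde T(x,y)=m|b|^2\,(x^*Gy)\,\overline{y^*G'x}.
\]

\begin{lem}\label{lem:cycles}
We have
\[
m^4\,\E\int Qu_G\,\overline{Qu_{G'}}\;d\omega^{\otimes4}=6\,\E\Tr T^4+6\,\E\Tr\widetilde T^4+O_\prec(m^{-1/6}).
\]
\end{lem}

\begin{proof}
Condition on $G$ and $G'$. Let $w(x,y)$ be the largest of the moduli of $x^*Gy$, $y^*Gx$, $x^*G'y$ and $y^*G'x$. On $\Omega^2$ we have $w\prec1$, and \eqref{eq:second} and Lemmas \ref{lem:marginal} and \ref{lem:fourth} give
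\begin{equation}\label{eq:w}
\sup_{x\in\Omega}\int w(x,\cdot)^2\prec m^{-1},\qquad\sup_{x\in\Omega}\int w(x,\cdot)^4\prec m^{-4/3},\qquad\iint w^4\prec m^{-2}.
\end{equation}

\emph{Step 1: integrals over graphs.} Write $w_{ij}=w(x_i,x_j)$. For a loopless multigraph $\Gamma$, let $w_\Gamma$ be the product of the $w_{ij}$ over its edges. For a triangle, $\int w_\Gamma^2\prec m^{-3}$, since $w_\Gamma^2\leqslant w_{13}^2(w_{12}^4+w_{23}^4)$. For a $4$-cycle, $\int w_\Gamma^2\leqslant(\iint w^4)^2\prec m^{-4}$. We claim that
\begin{equation}\label{eq:graph}
\int w_\Gamma^2\prec m^{-13/3}
\end{equation}
if $\Gamma$ has four vertices and at least five edges, is connected, and has no bridge. By \eqref{eq:w} and the Cauchy--Schwarz inequality, integrating out a vertex of degree one in $w_\Gamma^2$ gives a factor $O_\prec(m^{-1})$, and a vertex of degree two gives $O_\prec(m^{-4/3})$. Edges may be deleted because $w\prec1$. The simple graph underlying $\Gamma$ is a tree, or a triangle with a pendant edge, or it contains a $4$-cycle. So $\Gamma$ contains one of the following graphs, each listed with the resulting bound:
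\begin{itemize}
\item a spanning tree with all edges doubled: $m^{-4/3}m^{-4/3}m^{-2}$;
\item a triangle joined to the fourth vertex by two edges: $m^{-4/3}m^{-3}$;
\item a $4$-cycle with one side doubled: $m^{-4/3}m^{-1}m^{-2}$.
\end{itemize}
This proves \eqref{eq:graph}. In the same way, if $\Gamma$ is a $4$-cycle, the integral of $w_\Gamma^2$ over three of the variables is $\prec m^{-10/3}$, uniformly in the fourth.

\emph{Step 2: expansion of $u_G$.} The integrand in \eqref{eq:diff} equals $\mathcal P/\Delta^4$ for a fixed polynomial $\mathcal P$ in the $s_i$ and $g_{ij}$. The off-diagonal factors of a monomial of $\mathcal P$ form a directed multigraph on $\{1,2,3,4\}$. As $\mathcal P$ is invariant under conjugation of $g$ by diagonal matrices, in-degrees equal out-degrees. As $\mathcal P$ vanishes when $g$ is block diagonal for a nontrivial partition, the graph is connected. So it has no bridge, and it is a $4$-cycle unless it has at least five edges.

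Let $\mathcal P_4$ collect the monomials with four edges, and let $\Delta_0=\prod_i(1+s_ig_{ii})$. We have $\Delta-\Delta_0\prec\max_{i\neq j}w_{ij}$, and $1/\Delta$, $1/\Delta_0$ and all the $g_{ij}$ are $\prec1$. Hence $\mathcal P/\Delta^4-\mathcal P_4/\Delta_0^4\prec\sum_\Gamma w_\Gamma$, for a fixed finite family of graphs satisfying \eqref{eq:graph}.

Now $\mathcal P_4/\Delta_0^4$ is the term of degree four in the Taylor expansion of the integrand in the off-diagonal part $g^\circ$ of $g$. It can be read from
\[
\log(\Delta/\Delta_0)=\Tr\log\big(I+\diag(\tau)g^\circ\big),\qquad\tau_i=\frac{s_i}{1+s_ig_{ii}}.
\]
Its integral over $[0,1]^4$ is $-\prod_i(1+g_{ii})^{-1}\sum_\sigma\Phi_\sigma(G)$, where $\sigma$ runs over the six cyclic permutations of length four and
\[
\Phi_\sigma(G)=\prod_{i=1}^4x_i^*Gx_{\sigma(i)}.
\]
By Step 1, $\|\Phi_\sigma(G)\|_2^2\prec m^{-4}$. Replacing $\prod_i(1+g_{ii})^{-1}$ by $b^4$ makes an error whose squared $L^2$ norm is $\prec m^{-10/3}\int|x^*Gx-a|^2d\omega(x)$. By \eqref{eq:quad}, this has expectation $\prec m^{-13/3}$.

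Next, $P_i$ replaces the two factors of $\Phi_\sigma$ containing $x_i$ by $\frac1mx_j^*Bx_k$, where $j,k$ are the neighbors of $i$ and $\|B\|\prec1$. The argument for the triangle gives $\|P_i\Phi_\sigma\|_2^2\prec m^{-5}$, and so $\|Q\Phi_\sigma-\Phi_\sigma\|_2^2\prec m^{-5}$. Altogether,
\begin{equation}\label{eq:expansion}
\E\Big\|Qu_G+b^4\sum_\sigma\Phi_\sigma(G)\Big\|_2^2\prec m^{-13/3},
\end{equation}
and the same holds for $G'$.

\emph{Step 3: different cycles are nearly orthogonal.} Let $\sigma'\neq\sigma^{\pm1}$. After relabeling, $\Phi_\sigma(G)\overline{\Phi_{\sigma'}(G')}$ has double edges $12$, $34$ and simple edges $23$, $14$, $13$, $24$, and the edge $23$ carries the factor $x_2^*Gx_3$. By \eqref{eq:second}, $|\int f(y)y\,d\omega(y)|\leqslant Cm^{-1/2}\|f\|_2$ for every $f$. So the kernel $x^*Gy$ has operator norm $\prec m^{-1}$. We apply this to the integral over $x_2,x_3$, with $x_1,x_4$ fixed. By the arithmetic-geometric mean inequality and symmetry,
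\begin{align*}
\int\Phi_\sigma(G)\overline{\Phi_{\sigma'}(G')}
&\prec\frac1m\iint w_{14}\Big(\int w_{12}^4w_{24}^2\,d\omega(x_2)\Big)^{1/2}\Big(\int w_{34}^4w_{13}^2\,d\omega(x_3)\Big)^{1/2}\\
&\leqslant\frac1m\iiint w_{12}^4w_{24}^2w_{14}\prec m^{-1}m^{-7/6}m^{-2}=m^{-25/6}.
\end{align*}
In the last step we used $\int w_{24}^2w_{14}\,d\omega(x_4)\prec m^{-2/3}m^{-1/2}$.

Finally, $m^4|b|^8\int\Phi_\sigma(G)\overline{\Phi_{\sigma'}(G')}$ equals $\Tr T^4$ if $\sigma'=\sigma$ and $\Tr\widetilde T^4$ if $\sigma'=\sigma^{-1}$. The lemma now follows from \eqref{eq:expansion} and the Cauchy--Schwarz inequality.
\end{proof}

Let $T_t=\E T$. The operator $\prod_{l>4}(P_l+t(1-P_l))$ is positive semidefinite, so
\begin{equation}\label{eq:positive}
T_t(u,v)\geqslant0\qquad\text{for all }u,v\in\CC^n.
\end{equation}
Define $U:\CC^n\otimes\CC^n\to L^2(\omega)$ by $(Uv)(x)=\sqrt m\,(x\otimes\bar x)^*v$, and define $\widetilde U$ in the same way with $x\otimes x$. Then
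\[
T=|b|^2U(G\otimes\overline{G'})U^*,\qquad\widetilde T=|b|^2\widetilde U(G\otimes G'^*)\widetilde U^*.
\]
The kernels of $UU^*$ and $\widetilde U\widetilde U^*$ have modulus $m|x^*y|^2$. By the definition of $\Omega$,
\begin{equation}\label{eq:U}
\|UU^*\|_\HS\leqslant\eta^{-1},\qquad\|UU^*f\|_\infty\leqslant\eta^{-1}\|f\|_2,
\end{equation}
and likewise for $\widetilde U$. For bounded $f$, let $B_f=m\int f(x)\,xx^*d\omega(x)$. Then $\|B_f\|\leqslant C\|f\|_\infty$ by \eqref{eq:second}, and
\begin{equation}\label{eq:Bf}
\langle f,Th\rangle=\frac{|b|^2}m\Tr(B_f^*GB_hG'^*).
\end{equation}
The same statements hold for $\widetilde T$, with $xx^\top$ and $\overline{G'}$ in place of $xx^*$ and $G'^*$.

\begin{lem}\label{lem:conc}
We have $\displaystyle\Var F\geqslant\frac12\int_0^1(1-t)^3\Tr T_t^4\,dt-o(1)$.
\end{lem}

\begin{proof}
By \eqref{eq:Bf} and the Efron--Stein inequality for the independent pairs $(x_l,x_l')$,
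\[
\Var\langle f,Th\rangle\prec\|f\|_\infty^2\|h\|_\infty^2\,m^{-1}.
\]
Let $\Pi$ be the spectral projection of $UU^*$ for the eigenvalues at least $\theta=m^{-1/9}$. By \eqref{eq:U}, its rank is $\prec\theta^{-2}$ and the corresponding normalized eigenfunctions are uniformly $\prec\theta^{-1}$. Thus $\E\|\Pi(T-T_t)\Pi\|_\HS^2\prec\theta^{-8}m^{-1}=\theta$. Since $\|(1-\Pi)U\|\leqslant\theta^{1/2}$, we get $\E\|T-T_t\|\prec m^{-1/18}$.

By \eqref{eq:w}, $\|T\|_\HS\prec1$. A telescoping sum then shows that $\E\Tr T^4=\Tr T_t^4+o(1)$. In the same way $\E\Tr\widetilde T^4=\Tr(\E\widetilde T)^4+o(1)$. Taking the adjoint of $\widetilde T$ amounts to exchanging $G$ and $G'$. So $\E\widetilde T$ is self-adjoint and $\Tr(\E\widetilde T)^4\geqslant0$. Also $\Tr T_t^4\geqslant0$ by \eqref{eq:positive}. Lemma \ref{lem:cycles} and \eqref{eq:psi4} thus give $\psi^{(4)}(t)\geqslant3\Tr T_t^4-o(1)$, and we conclude by \eqref{eq:taylor}.
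\end{proof}

\subsection{Comparison with a sub-Markov kernel}

Set
\[
K(x,y)=m|b|^2\,|x^*My|^2,\qquad N=\lfloor\eta^{-1/3}\rfloor,\qquad H_t=\sum_{k=1}^Nt^{k-1}K^k.
\]

\begin{lem}\label{lem:K}
On $\Omega$ we have $K1\leqslant1$ and $K^*1\leqslant1$, so that $\|K\|\leqslant1$. Moreover $\|1-K1\|_1\leqslant\eta^{1/2}$ and $\|K\|_\HS^2\leqslant C\ell^5$.
\end{lem}

\begin{proof}
The last bound follows from Lemmas \ref{lem:fourth} and \ref{lem:bulk}. For $|v|^2\leqslant\ell$, let
\[
\varrho(v)=|b|^2v^*M\Sigma M^*v=\E K(v,y)=\E K(y,v)\leqslant C\ell.
\]
By \eqref{eq:ward}, $\varrho(v)=\big(\im(v^*Mv)-\eta|Mv|^2\big)/\im a$. If $v\in\Omega$, then $v^*Mv$ is within $m^{-1/4}$ of $a$. Since $\im a\geqslant c$ and $\|M\|\leqslant C$, it follows that $c/\ell\leqslant|Mv|^2\leqslant C\ell$, and then that $1-C\ell\eta\leqslant\varrho(v)\leqslant1$. The first two bounds follow, and $\|K\|\leqslant1$ by Schur's test. Finally,
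\[
\int K1\,d\omega\geqslant\int\varrho\,d\omega-\E[\varrho(y);\,y\notin\Omega]\geqslant p-C\ell\eta.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:renewal}
Uniformly in $t\in[0,1]$, $\ \Tr T_t^4\geqslant\Tr H_t^4-o(1)$.
\end{lem}

\begin{proof}
We first show that, for measurable $f,h:\Omega\to[0,1]$,
\begin{equation}\label{eq:renewal}
\langle f,T_th\rangle\geqslant\langle f,Kh\rangle+t\,\langle K^*f,T_th\rangle-O_\prec(m^{-1/2}).
\end{equation}
Let $Y=B_hG'^*B_fM$. As in the proof of Lemma \ref{lem:res},
\begin{equation}\label{eq:two}
\Tr(B_fGB_hG'^*)=\Tr(B_fMB_hG'^*)+b\Tr(\Sigma GY)-\sum_{l>4}x_l^*GYx_l.
\end{equation}
We take expectations and multiply by $|b|^2/m$. The left side becomes $\langle f,T_th\rangle$. By \eqref{eq:equiv}, the first term on the right becomes $\langle f,Kh\rangle+O_\prec(m^{-1/2})$.

Let $G_l,G_l'$ now denote $G,G'$ with the $l$-th sample removed, and set $b_l=(1+x_l^*G_lx_l)^{-1}$ and $b_l'=(1+x_l'^*G_l'x_l')^{-1}$. By \eqref{eq:SM},
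\[
-x_l^*GYx_l=-b_l\,x_l^*G_lB_hG_l'^*B_fMx_l+b_l\overline{b_l'}\,\big(x_l^*G_lB_hG_l'^*x_l'\big)\big(x_l'^*G_l'^*B_fMx_l\big).
\]
All factors are $\prec1$, and we compute the expectation up to $O_\prec(m^{-1/2})$. By \eqref{eq:quad}, we may replace $b_l$ and $b_l'$ by $b$. The first term then gives $-\frac bm\E\Tr(\Sigma GY)$, which after summation cancels the middle term of \eqref{eq:two} within the allowed error.

In the second term, the event that $x_l'$ is drawn afresh contributes $O_\prec(m^{-1})$, by \eqref{eq:second} and the Cauchy--Schwarz inequality. Otherwise $x_l'=x_l$, and \eqref{eq:equiv} allows us to replace the last factor by $x_l^*M^*B_fMx_l$. As $x_l$ is independent of $(G_l,G_l')$, we may then replace it by $x$, and restore the $l$-th sample in both resolvents at a cost $O_\prec(m^{-1})$. Let $\chi=t$ on $\Omega$ and $\chi=1$ elsewhere. After multiplication by $|b|^2$, the second term thus contributes
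\[
|b|^4\,\E\big[\chi(x)\;x^*\E(GB_hG'^*)x\;\,x^*M^*B_fMx\big]=\E\big[\chi(x)\,(T_th)(x)\,(K^*f)(x)\big].
\]
Here $T_th$ and $K^*f$ are defined on all of $\CC^n$ by their kernels, and they are nonnegative by \eqref{eq:positive}. Discarding the event $x\notin\Omega$ proves \eqref{eq:renewal}.

By Lemma \ref{lem:K}, $K^*f$ again takes values in $[0,1]$. We iterate \eqref{eq:renewal} $N$ times and drop the last term, which is nonnegative. Since $N\prec1$,
\begin{equation}\label{eq:bounded}
\langle f,(T_t-H_t)h\rangle\geqslant-O_\prec(m^{-1/2})\|f\|_\infty\|h\|_\infty\qquad\text{for bounded }f,h\geqslant0.
\end{equation}
We now pass to $L^2$ norms. Since $K=|b|^2U(M\otimes\overline M)U^*$ and $\|K\|\leqslant1$, we can write $T_t-H_t=UWU^*$ with $\|W\|\prec1$. Let $f\geqslant0$ with $\|f\|_2=1$, and let $f_>=f\mathbf 1_{f>m^{1/5}}$. By \eqref{eq:U},
\[
|U^*f_>|^2\leqslant\|f_>\|_1\|UU^*f_>\|_\infty\prec m^{-1/5}.
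\]
Splitting $h$ in the same way and applying \eqref{eq:bounded} to the bounded parts, we get
\begin{equation}\label{eq:L2}
\langle f,(T_t-H_t)h\rangle\geqslant-O_\prec(m^{-1/10})\|f\|_2\|h\|_2\qquad\text{for }f,h\geqslant0.
\end{equation}
The difference $\Tr T_t^4-\Tr H_t^4$ is a sum of four terms
\[
\Tr\big[(T_t-H_t)Y_1Y_2Y_3\big]=\iint Y_2(u,v)\,\big\langle Y_3(v,\cdot),(T_t-H_t)Y_1(\cdot,u)\big\rangle\,d\omega(u)\,d\omega(v),
\]
with $Y_i\in\{T_t,H_t\}$. These kernels are nonnegative and have Hilbert--Schmidt norm $\prec1$. By \eqref{eq:L2} and the Cauchy--Schwarz inequality, each term is at least $-O_\prec(m^{-1/10})$.
\end{proof}

\subsection{Return probabilities and variance bounds}

\begin{lem}\label{lem:return}
We have $\displaystyle\sum_{k=4}^N\frac1k\Tr K^k\geqslant\frac17\log N$.
\end{lem}

\begin{proof}
Let $f=1-K1\geqslant0$ and $\widehat K(x,y)=K(x,y)+f(x)/p$. This kernel is bounded, nonnegative and of finite rank, and $\widehat K1=1$. So its eigenvalues $\zeta_i$ lie in the closed unit disc, and one of them equals $1$. By Schur's inequality, $\sum_i|\zeta_i|^2\leqslant\|\widehat K\|_\HS^2\leqslant C\ell^5$. On $L^1(\omega)$, the norms of $K$ and $\widehat K$ are at most $1$ and $1+2\eta^{1/2}$. Hence, uniformly in $k\leqslant N$,
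\[
\Tr\widehat K^k-\Tr K^k=\frac1p\sum_{i=0}^{k-1}\int K^{k-1-i}\widehat K^if\,d\omega=O(N\eta^{1/2})=o(1).
\]
For an integer $r\geqslant4$, let $\beta_r(\zeta)=\re\sum_{k=4}^r(1-k/r)\zeta^k$. Positivity of the Fej\'er kernel and the minimum principle give $\re\sum_{k=1}^r(1-k/r)\zeta^k\geqslant-\frac12$ on the unit disc, so $\beta_r\geqslant-\frac72$ there. For $|\zeta|\leqslant\frac12$ we have $|\beta_r(\zeta)|\leqslant|\zeta|^2$. Thus $\beta_r(\zeta)\geqslant-14|\zeta|^2$ on the whole disc, whereas $\beta_r(1)\geqslant\frac r2-4$. All the traces $\Tr K^k$ are nonnegative. For $\sqrt N\leqslant r\leqslant N$ we therefore obtain
\[
\sum_{k=4}^r\Tr K^k\geqslant\sum_i\beta_r(\zeta_i)-o(r)\geqslant\frac r2-C\ell^5-o(r)\geqslant\frac r3.
\]
Since $\frac1k\geqslant\sum_{r=k}^N\frac1{r(r+1)}$, the sum in the statement is at least
\[
\frac13\sum_{\sqrt N\leqslant r\leqslant N}\frac1{r+1}\geqslant\frac17\log N.\qedhere
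\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Expanding the fourth power and dropping the terms with $k>N$ gives $\Tr H_t^4\geqslant\sum_{k=4}^N\binom{k-1}3t^{k-4}\Tr K^k$. Moreover $\binom{k-1}3\int_0^1(1-t)^3t^{k-4}dt=\frac1k$. By Lemmas \ref{lem:conc}, \ref{lem:renewal} and \ref{lem:return},
\[
\Var F\geqslant\frac12\sum_{k=4}^N\frac1k\Tr K^k-o(1)\geqslant\frac\delta{50}\log m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have reduced the theorem to the case \eqref{eq:H}. Integrate Proposition \ref{prop:lower} over $J_0$, which has measure at least $c$, and compare with Proposition \ref{prop:upper}. This gives $c\log m\leqslant CmV+C$, so $V\geqslant c\log m/m$ for large $m$. The theorem follows since $n\leqslant m\leqslant An$.
\end{proof}

\section{An example with almost deterministic eigenvalues}\label{sec:example}

We now prove Theorem \ref{thm:example}. Each sample is placed in a random block of coordinates, as in the two-block example recalled in \cite{Ya}. Our blocks are large enough for the Marchenko--Pastur theorem to hold, and small enough to have few possible eigenvalues.

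\begin{proof}[Proof of Theorem \ref{thm:example}]
Let $d=\lceil(\log n)^{1/3}\rceil$ and partition $\{1,\dots,n\}$ into blocks with sizes between $d$ and $2d$. Choose a block $B$ with probability $|B|/n$ and set
\[
\xi=\sqrt{\frac n{|B|}}\ \sum_{i\in B}\epsilon_ie_i,
\]
where $(e_i)$ is the canonical basis and the $\epsilon_i$ are independent uniform signs. Then $\xi$ is centered and isotropic, and $|\xi|^2=n$.

The matrix $S_{m,n}$ is block diagonal. Its block $B$ is $|B|^{-1}X_B^\top X_B$, where $X_B$ is an $m_B\times|B|$ matrix of independent signs and $m_B$ is binomial with parameters $m$ and $|B|/n$. Since $m_B/|B|\to\rho$ in probability, uniformly in $B$, the Marchenko--Pastur theorem shows that $\E L_{m,n}\to\mu_\rho$. Let $\mathcal N$ be the number of eigenvalues in a given half-line. Replacing one sample changes $\mathcal N$ by at most one, so
\begin{equation}\label{eq:count}
\P(|\mathcal N-\E\mathcal N|\geqslant u)\leqslant2e^{-2u^2/m}.
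\end{equation}
By the Borel--Cantelli lemma, $L_{m,n}\to\mu_\rho$ almost surely.

Let $\Lambda$ be the set of all possible eigenvalues of blocks with $m_B\leqslant2\rho|B|$. Counting sign matrices gives $|\Lambda|\leqslant e^{O(d^2)}=n^{o(1)}$. The expected number of eigenvalues of $S_{m,n}$ outside $\Lambda$ is at most $\sum_B|B|\,\P(m_B>2\rho|B|)=o(n)$.

Set $u=n/(|\Lambda|\log n)=n^{1-o(1)}$. For $v\in\Lambda$, let $\mathcal N_v^-$ and $\mathcal N_v$ count the eigenvalues in $(-\infty,v)$ and $(-\infty,v]$, and let $I_v$ be the set of integers $j$ such that
\[
\E\mathcal N_v^-+u<j\leqslant\E\mathcal N_v-u.
\]
These sets are disjoint, and their union has at least $n-o(n)-|\Lambda|(2u+1)=n-o(n)$ elements. For $j\in I_v$, \eqref{eq:count} gives $\P(\lambda_j\neq v)\leqslant4e^{-2u^2/m}$. As $0\leqslant\lambda_j\leqslant\Tr S_{m,n}=m$, we conclude that $\Var(\lambda_j)\leqslant4m^2e^{-2u^2/m}=\exp(-n^{1-o(1)})$.
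\end{proof}

\section{Distance to the Marchenko--Pastur distribution}\label{sec:W2}

It remains to deduce Corollary \ref{cor:W2}. A small Wasserstein distance already implies the hypotheses of Theorem \ref{thm:main}, which is why no assumption on $\xi$ is needed.

\begin{proof}[Proof of Corollary \ref{cor:W2}]
Let $\nu$ be a probability measure on $[0,4A]$ with mean at least $1/A$. The measure $\mu_{m/n}$ is of this kind, since its mean is $m/n$ and $(1+\sqrt A)^2\leqslant4A$. Let $\mathfrak q$ be the quantile function of $\nu$ and let $\mathfrak q_j$ be its average over $[\frac{j-1}n,\frac jn]$. By the quantile formula for $W_2$ on the line and Jensen's inequality,
\begin{equation}\label{eq:W2}
W_2^2(L_{m,n},\nu)=\sum_{j=1}^n\int_{(j-1)/n}^{j/n}(\lambda_j-\mathfrak q(u))^2\,du\geqslant\frac1n\sum_{j=1}^n(\lambda_j-\mathfrak q_j)^2.
\end{equation}
We may assume that $\E[W_2^2(L_{m,n},\nu)]\leqslant\log n/n^2$. Then \eqref{eq:W2} gives $\E|\lambda_j-\mathfrak q_j|\leqslant(\log n/n)^{1/2}$ for every $j$. In particular $\E|\xi|^2$ is finite and, for large $n$,
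\[
\|\E[\xi\xi^*]\|\leqslant\|\E S_{m,n}\|\leqslant\E\lambda_n\leqslant5A,\qquad\E|\xi|^2=\frac nm\sum_{j=1}^n\E\lambda_j\geqslant\frac n{2A^2}.
\]
Theorem \ref{thm:main} thus applies with $5A^2$ in place of $A$. Since $\E(\lambda_j-\mathfrak q_j)^2\geqslant\Var(\lambda_j)$, the result follows from \eqref{eq:W2}.
\end{proof}

\end{document}
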